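# Memory lower bounds for generalized steps in the inexact relaxation method for the feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation method for semi-infinite systems moves along the normal of an inequality whose violation is within a factor $M>1$ of the largest one. González-Gutiérrez and Todorov [7] proposed to accelerate it by generalizing the step. We allow any step in the span of the current normal and of $m$ stored vectors, which may be arbitrary running combinations of earlier normals. The coefficients may depend on the whole system. The inequality is supplied by a worst-case solver, which respects the factor $M$ and sees the stored vectors. Let $\kappa$ be the condition number of the system and $n$ the number of variables. We prove that an iteration bound of degree $D$ in $\log\kappa$ and in the logarithm of the inverse inradius requires $m>(n-1)/(D+1)-2$. For $M>\sqrt2$ and any $\varepsilon>0$, order $\kappa^{2-\varepsilon}$ iterations per digit of accuracy may be needed already in dimension $O((m+1)\log\kappa)$. In that range the plain projection step, which needs $O(\kappa^2)$, is nearly optimal.

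## 1 Introduction

Consider a consistent *linear semi-infinite system* (LSIS)

$$\sigma=\{a_t'x\ge b_t,\ t\in T\},\tag{1}$$

with $x\in\mathbb R^n$ and $a_t\neq0_n$. The *feasibility problem* asks for a point of its solution set $F$. The largest violation at $x$ and the condition number of $\sigma$ are

$$\mu(x)=\sup_{t\in T}\frac{b_t-a_t'x}{\|a_t\|},\qquad \kappa(\sigma)=\sup_{x\notin F}\frac{d(x,F)}{\mu(x)}.$$

The relaxation method of Agmon [1] and of Motzkin and Schoenberg [13] replaces $x^r\notin F$ by

$$x^{r+1}=x^r+\lambda_r\varepsilon_r\frac{a_{t_r}}{\|a_{t_r}\|},\qquad \varepsilon_r=\frac{b_{t_r}-a_{t_r}'x^r}{\|a_{t_r}\|}.\tag{2}$$

When $T$ is infinite, finding the most violated inequality is a global optimization problem. The convergence theory in [5], [6] and [7] therefore uses only the property

$$\varepsilon_r\ge\mu(x^r)/M,\tag{3}$$

where $M$ is a fixed tolerance, taken larger than 2 in [7]. With $\lambda_r=1$, the distance to $F$ is halved every $O(M^2\kappa(\sigma)^2)$ iterations. In [7] the parameter $\lambda_r$ may vary, and random values performed well on three examples. This raises the question of how much a more general step can gain. The ellipsoid method also works under (3) and depends only logarithmically on the geometry of $F$, but it stores an $n\times n$ matrix. One would like a comparable gain from step lengths, momentum or a few aggregated inequalities.

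We show that in the worst case there is no such gain. We study all methods that keep $m$ linear combinations of the normals they have received and step in the span of these and the current normal. The solver may return any index satisfying (3), and its choice may depend on the stored vectors. We obtain the following.

* For every $M>1$, the number of iterations per digit can be as large as $c(c\log\kappa/J)^J$ for large $\kappa$, where $c=c(M)>0$ and $J=\lfloor (n-1)/(m+2)\rfloor-1\ge1$. Hence a method that is polynomial in the logarithms of the condition number and of the inverse inradius must store $\Omega(n)$ vectors.
* For $M>\sqrt2$, order $\kappa^{2-\varepsilon}$ iterations per digit can be necessary as soon as $\kappa\ge C$ and $n\ge C(m+1)\log\kappa$, where $C=C(M,\varepsilon)$. The exponent 2 cannot be exceeded.

The hard systems are explicit, have unit normals, and are fixed before the method is chosen.

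Goffin [4] and Telgen [17] showed that the classical iteration (2) is not polynomial. The lower bounds of Nemirovski and Yudin [15] cover arbitrary steps, but reach order $\kappa^2$ only when $n$ is at least of order $\kappa^2$. Obstructions to acceleration for subspace methods with particular memories, on smooth functions, appear in [10].

The closest results bound the number of *bits* of memory. This line was opened in [11]; see also [12]. For feasible sets containing a ball of radius $\delta$, Blanchard [2] showed that nearly linear memory forces about $\delta^{-2+o(1)}$ queries when $1/\delta\le\exp(n^{o(1)})$, with an exponent that decreases as the memory grows. At high accuracy, Yu and Blanchard [18] obtained $(n\log(1/\delta))^{\widetilde\Omega(n^{1/8})}$ queries for linear memory. In these two papers any point may be queried, but the set is hidden and the oracle may return any separating hyperplane. Here the steps are restricted to a span, the system is known, and the oracle must obey (3). Neither kind of result implies the other. In our model the exponent of the logarithm is linear in $n/m$, and the exponent $2-\varepsilon$ persists for $m$ up to order $n/\log\kappa$.

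Several ingredients come from earlier work. Greenbaum [8] showed that perturbed conjugate gradient recurrences behave like exact ones for a larger matrix with clustered eigenvalues; see also [14]. Our Lemma 7 is in that spirit, but applies to every method with limited memory and to nonquadratic norms. Green functions are a standard tool for polynomial iterations [3], and were used for lower bounds on widely separated intervals in [9]. Tubes with geometrically varying radii occur in [2]. Revealing one coordinate per iteration is the classical device of [15].

Section 2 presents the algorithm and the main results. Section 3 proves the bounds on the rate of convergence. Section 4 gives two test problems, the second of which uses an exact solver.

## 2 Relaxation algorithm with memory and main results

**Algorithm 1** *Relaxation with memory $m\ge0$ and tolerance $M>1$.*

1. *Take $x^0\in\mathbb R^n$. Set $V_0=\{0_n\}$ and $r=0$.*
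2. *If $x^r\in F$, stop. Otherwise obtain from the solver an index $t_r$ satisfying (3).*
3. *Put $W_r=V_r+\mathbb Ra_{t_r}$. Choose any point $x^{r+1}\in x^r+W_r$ and any subspace $V_{r+1}\subset W_r$ with $\dim V_{r+1}\le m$. Increase $r$ by one and return to Step 2.*

A *solver* is a rule that assigns an index satisfying (3) to each history $(x^0,V_0,t_0,\dots,x^r,V_r)$. A *run* is any sequence of choices in Step 3.

**Remark 2** The case $m=0$ is (2) with arbitrary real $\lambda_r$. Momentum and conjugate direction steps have $m=1$. A bundle with one centre and $p$ cuts, aggregated or not, has $m\le p+1$. Limited-memory quasi-Newton steps with $p$ pairs and a scalar initial matrix have $m\le2p+2$. Every call to the solver counts as an iteration.

Our bounds hold for every run, so the choices may be random or may use a known solution. External preconditioners and other directions outside $W_r$ are not covered. The solver sees $V_r$, which for a deterministic method is determined by the previous answers. It need not repeat its answer when a point is repeated.

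**Remark 3** Three upper bounds serve for comparison.

(i) For $m=0$ and $\lambda_r=1$ we have $d(x^{r+1},F)^2\le d(x^r,F)^2-\varepsilon_r^2$. Hence
$$d(x^r,F)\le e^{-r/(2M^2\kappa(\sigma)^2)}\,d(x^0,F).$$

(ii) Suppose that $F$ contains a ball of radius $\delta\le1$ whose centre is within distance 1 of $x^0$. The ellipsoid method is a run with $m=n$, and it stops after $O(n^2\log(2/\delta))$ iterations.

(iii) For $m=n-1$, a method that knows some $z\in F$ needs at most $n$ iterations. It takes for $x^{r+1}$ the projection of $z$ onto $x^r+W_r$, and keeps $V_{r+1}=W_r$ until $W_r=\mathbb R^n$. Since $z-x^r\perp V_r$ and $a_{t_r}'(z-x^r)>0$, the dimension grows at each iteration.

For a compact set $T$ of unit vectors and $\delta\ge0$, put

$$\sigma_\delta=\{t'x\ge-\delta,\ t\in T\}.$$

Its feasible set $F_\delta$ contains the ball of radius $\delta$ about the origin. For $\delta>0$ it satisfies the hypotheses that [7] places on the system.

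**Definition 4** *A number $N>0$ is a* delay *for $(n,m,M,\kappa)$, with constant $c>0$, if there are a compact set $T$ of unit vectors of $\mathbb R^n$ and a unit vector $x^0$ with the following property. For every $\delta\ge0$ we have $\kappa(\sigma_\delta)\le\kappa$, and there is a solver for which every run of Algorithm 1 on $\sigma_\delta$ reaches $x^r$ and satisfies*

$$d(x^r,F_\delta)\ge c\,e^{-r/N}\qquad\text{whenever}\quad c\,e^{-r/N}\ge\kappa\delta.\tag{4}$$

For $\delta>0$, every run then takes more than $N\log(c/(\kappa\delta))$ iterations. For $\delta=0$, (4) holds for all $r$. The property is preserved when $N$ or $c$ is decreased.

**Theorem 5** *For every $M>1$ there is $c=c(M)\in(0,1)$ such that the following hold, with constant $c$, for all integers $m\ge0$ and $J\ge1$.*

*(a) If $n>(m+2)(J+1)$ and $\log\kappa\ge J/c$, then $c\,(c\log\kappa/J)^J$ is a delay for $(n,m,M,\kappa)$.*

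*(b) Let $M>\sqrt2$ and let $k\ge2$ be an integer. If $n>(m+2)(J(k-1)^2+1)$ and $\kappa\ge k^{J/2}c^{-J-1}$, then $c\,k^J$ is a delay for $(n,m,M,\kappa)$.*

The proof is given in Section 3. We first draw the consequences.

**Corollary 6** *(i) Fix $n$, $m$, $M>1$ and $D\ge1$. Suppose that there is a constant $C$ with the following property. For every system as in Remark 3(ii), some rule for Step 3 makes Algorithm 1 stop, for every solver, within*

$$C\,\bigl(1+\log\kappa(\sigma)+\log(1/\delta)\bigr)^D$$

*iterations. Then $m>\dfrac{n-1}{D+1}-2$.*

*(ii) Let $M>\sqrt2$ and $0<\varepsilon<1$. There is $C=C(M,\varepsilon)$ such that, for all $\kappa\ge C$ and $m\ge0$:*

* *$\kappa^{2-\varepsilon}$ is a delay if $n\ge C(m+1)\log\kappa$;*
* *$\kappa^2/C$ is a delay if $n\ge C(m+1)\kappa^{\varepsilon}$.*

**Proof.** (i) If the conclusion fails, then $J=\lfloor(n-1)/(m+2)\rfloor-1$ satisfies $J\ge1$ and $J+1>D$. Apply Theorem 5(a) with $\delta=\kappa^{-2}$. Every run takes more than $c(c\log\kappa/J)^J\log(c\kappa)$ iterations. This is not $O((\log\kappa)^D)$ as $\kappa\to\infty$.

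(ii) For the first claim, fix $k$ so large that $k\ge(\sqrt k/c)^{2-\varepsilon/2}$. Let $J$ be the largest integer with $(\sqrt k/c)^J\le c\kappa$. Then $J=O(\log\kappa)$, and for large $\kappa$ we have $J\ge1$ and

$$c\,k^J\ge c\,(c^2\kappa/\sqrt k)^{2-\varepsilon/2}\ge\kappa^{2-\varepsilon}.$$

For the second claim, take $J=\lceil4/\varepsilon\rceil$ and $k=\lfloor(c^{J+1}\kappa)^{2/J}\rfloor$. For large $\kappa$ we have $k\ge2$, $k^2\le\kappa^\varepsilon$ and $k^J\ge2^{-J}c^{2J+2}\kappa^2$. In both cases Theorem 5(b) applies. ■

In particular, matching the ellipsoid method's linear dependence on $\log(1/\delta)$ requires at least about $n/2$ stored vectors, whatever the dependence on $n$.

## 3 Bounds on the rate of convergence

We construct norms on an infinite-dimensional space for which progress is slow even with unlimited memory. These norms have many rotational symmetries. The solver uses the symmetries to recycle the directions that the method has forgotten, and so reproduces the infinite-dimensional process in $\mathbb R^n$.

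Fix finitely many *levels* $h$ and positive integers $p_h$. Let $\mathcal H$ be the real Hilbert space of tuples $X=(X_h)$, where $X_h$ is a matrix with $p_h$ columns, each in $\ell^2$. The inner product is $\langle X,\tilde X\rangle=\sum_h\operatorname{tr}X_h'\tilde X_h$. A norm $f$ on $\mathcal H$ is *invariant* if $f(X)$ depends only on the Gram matrices $X_h'X_h$.

Let $A\ge1$. An *$A$-chain* for $f$ is a sequence of affine subspaces $Z_0\subset Z_1\subset\cdots$ of $\mathcal H$ with two properties. First, $Z_0$ consists of a single unit vector. Second, for every $r$ and every $\xi\in Z_r$ there is $\hat g\in\mathcal H$ with

$$\langle\hat g,\cdot\rangle\le f,\qquad\langle\hat g,\xi\rangle\ge f(\xi)/A,\qquad Z_r+\mathbb R\hat g\subset Z_{r+1}.\tag{5}$$

**Lemma 7** *Let $f$ be an invariant norm with $\theta\|\cdot\|\le f\le\|\cdot\|$, where $\theta>0$. Suppose that $f$ has an $A$-chain with $d(0,Z_r)\ge\gamma e^{-r/N}$ for all $r$, where $\gamma>0$. Let $M>A$ and*

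$$\tau=\min\Bigl\{\frac12,\frac{M-A}{M+A}\Bigr\}.$$

*If $n>(m+2)\sum_hp_h^2$ and $\kappa\ge1/(\tau\theta)$, then $N$ is a delay for $(n,m,M,\kappa)$ with constant $c=\tau\gamma/M$.*

**Proof.** *The system.* Put $d_h=(m+2)p_h$ and $Y=\bigoplus_h\mathbb R^{d_h\times p_h}$. Write $\mathbb R^n=Y\oplus\mathbb R^l$, where $l\ge1$, and denote its points by $x=(X,y)$.

By an *embedding* we mean a map $U:Y\to\mathcal H$ of the form $UX=(U_hX_h)$, where each $U_h:\mathbb R^{d_h}\to\ell^2$ is a linear isometry. By invariance, $f(UX)$ does not depend on $U$, and we denote it by $f(X)$. The set $B=\{g\in Y:\langle g,\cdot\rangle\le f\text{ on }Y\}$ is compact, symmetric and contained in the unit ball. Define

$$T=\{(\tau g,w):\ g\in B,\ w\in\mathbb R^l,\ \|w\|^2=1-\tau^2\|g\|^2\}.$$

This is a compact symmetric set of unit vectors, and $\|w\|\ge1-\tau$ on it. Its support function $\varphi(x)=\max_{t\in T}t'x$ satisfies

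$$\|x\|/\kappa\ \le\ \tau f(X)+(1-\tau)\|y\|\ \le\ \varphi(x)\ \le\ \tau f(X)+\|y\|.\tag{6}$$

For $\sigma_\delta$ we have $\mu=\varphi-\delta$ and $F_\delta=\{\varphi\le\delta\}$. Hence $F_\delta$ lies in the ball of radius $\kappa\delta$ about the origin. If $x\notin F_\delta$, then $\delta x/\varphi(x)\in F_\delta$, so

$$d(x,F_\delta)\le\mu(x)\|x\|/\varphi(x)\le\kappa\mu(x).$$

Thus $\kappa(\sigma_\delta)\le\kappa$.

Since $d_h\ge p_h$, the vector in $Z_0$ is the image of some $X^0\in Y$ under some embedding. We take $x^0=(X^0,0)$.

*The invariant.* Write $x^r=(X^r,y^r)$, and let $L_r$ be the projection of $x^r+V_r$ onto $Y$. As long as $ce^{-r/N}\ge\kappa\delta$, the solver maintains an embedding $U$, depending on the history, such that

$$UL_r\subset Z_r.\tag{7}$$

This holds for $r=0$. Suppose that it holds for some $r$ with $ce^{-r/N}\ge\kappa\delta$. Then $\|x^r\|\ge\|UX^r\|\ge\gamma e^{-r/N}$. Since $c\le\gamma/2$,

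$$d(x^r,F_\delta)\ge\|x^r\|-\kappa\delta\ge ce^{-r/N},$$

which is (4). In particular, the run does not stop at $x^r$. From (6) we also get

$$\delta\le\tau\varphi(x^r)/M.\tag{8}$$

It remains to find an answer that satisfies (3) and preserves (7).

*Changing the embedding.* Take $\hat g$ from (5) for $\xi=UX^r$. Let $C_h\subset\mathbb R^{d_h}$ be spanned by the level-$h$ columns of all points of $L_r$. As $L_r$ is the affine hull of at most $m+1$ points, $\dim C_h\le(m+1)p_h$. Therefore $\dim C_h^\perp\ge p_h$.

The projections of the columns of $\hat g_h$ onto $(U_hC_h)^\perp$ span a space of dimension at most $p_h$. Let $\tilde U_h$ agree with $U_h$ on $C_h$, and let it map $C_h^\perp$ isometrically onto a subspace of $(U_hC_h)^\perp$ that contains these projections. Then $\tilde U$ is an embedding, $\tilde U=U$ on $L_r$, and $\hat g=\tilde Ug$ for some $g\in Y$.

For every $X\in Y$ we have $\langle g,X\rangle=\langle\hat g,\tilde UX\rangle\le f(X)$. Together with (5) and (7), this gives

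$$g\in B,\qquad\langle g,X^r\rangle\ge f(X^r)/A,\qquad\tilde U(L_r+\mathbb Rg)\subset Z_{r+1}.\tag{9}$$

*The answer.* The solver returns $t_r=-(\tau g,w)\in T$, with $w$ chosen so that $w'y^r=\|w\|\|y^r\|$. By (9), (6) and the choice of $\tau$,

$$-t_r'x^r\ge\frac{\tau f(X^r)}A+(1-\tau)\|y^r\|\ge\frac{1-\tau}A\,\varphi(x^r)\ge\frac{1+\tau}M\,\varphi(x^r).$$

By (8), $\varepsilon_r=-t_r'x^r-\delta\ge\varphi(x^r)/M\ge\mu(x^r)/M$, so (3) holds.

Whatever is chosen in Step 3, we have $L_{r+1}\subset L_r+\mathbb Rg$. By (9), the invariant (7) holds at $r+1$ with the embedding $\tilde U$. Once $ce^{-r/N}<\kappa\delta$, the solver returns any most violated inequality. ■

Our first chain is a Krylov sequence. The tolerance lets the solver treat each weight of a quadratic norm as a whole interval of eigenvalues.

We use the following standard facts [16]. Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals.

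* The Green function $G$ of $\overline{\mathbb C}\setminus E$ with pole at infinity, extended by zero on $E$, is nonnegative, continuous and subharmonic on $\mathbb C$. It is harmonic off $E$, and equals $\log|z|+O(1)$ at infinity.
* The function $\Gamma(\rho)=\max_{|z|\le\rho}G(z)$ is convex in $\log\rho$.
* Let $\nu$ be the harmonic measure of $\overline{\mathbb C}\setminus E$ at $0$, which is a probability measure on $E$. If $u$ is subharmonic on $\overline{\mathbb C}\setminus E$ and upper semicontinuous on $\overline{\mathbb C}$, then $u(0)\le\int u\,d\nu$.

**Lemma 8** *Let $0<\alpha<1$, $0<q<\min\{\alpha,1/4\}$ and $\Lambda=4\log(8/(1-\alpha))$. Take levels $h=0,\dots,J$ with $p_h=1$. The invariant norm*

$$f(X)=\Bigl(\sum_{h=0}^Jq^h\|X_h\|^2\Bigr)^{1/2}$$

*has an $\alpha^{-1/2}$-chain with*

$$d(0,Z_r)\ge e^{-r/N},\qquad N=\frac1\Lambda\Bigl(\frac{\log(1/q)}\Lambda\Bigr)^J.$$

**Proof.** Let $E$ be the union of the disjoint intervals $E_h=[\alpha q^h,q^h]$, $h=0,\dots,J$, and let $G$, $\Gamma$, $\nu$ be as above. Embedding each $L^2(E_h,\nu)$ isometrically in $\ell^2$, we regard $L^2(\nu)$ as a subspace of $\mathcal H$. Let $Z_r$ consist of the real polynomials $P$ of degree at most $r$ with $P(0)=1$.

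For $P\in Z_r$, the function $\log|P|-rG$ is subharmonic off $E$. It is bounded above near infinity, so it extends subharmonically there. The third fact and Jensen's inequality give

$$-rG(0)\le\int\log|P|\,d\nu\le\log\|P\|_{L^2(\nu)}.$$

Hence $d(0,Z_r)\ge e^{-rG(0)}$.

Next put $Q=\int sP(s)^2\,d\nu(s)>0$ and $\hat g(s)=sP(s)/\sqrt Q$. Since $\alpha q^h\le s\le q^h$ on $E_h$,

$$\sum_hq^{-h}\|\hat g_h\|^2\le1,\qquad\langle\hat g,P\rangle=\sqrt Q\ge\sqrt\alpha\,f(P).$$

The first inequality gives $\langle\hat g,\cdot\rangle\le f$. Moreover, $\hat g$ has degree at most $r+1$ and vanishes at $0$. Thus (5) holds.

It remains to show that $G(0)\le1/N$. The Green function for the single segment $[\alpha,1]$ is

$$G_0(z)=\operatorname{arccosh}\frac{|z-\alpha|+|z-1|}{1-\alpha}.$$

For $|z|\le1$ it is at most $\gamma_1=\operatorname{arccosh}\frac4{1-\alpha}$. For $|z|=4$ it is at least $\gamma_2=\operatorname{arccosh}\frac6{1-\alpha}$. The function $G(q^hz)$ vanishes on $[\alpha,1]$, so the maximum principle on $\{|z|<4\}\setminus[\alpha,1]$ gives

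$$G(q^hz)\le\Gamma(4q^h)\,G_0(z)/\gamma_2\qquad(|z|\le4).$$

Therefore $\gamma_2\Gamma(q^h)\le\gamma_1\Gamma(4q^h)$. Since $\gamma_1\le\Lambda/4$ and $\gamma_2-\gamma_1\ge\log\frac32\ge\frac14\log4$, it follows that

$$\Gamma(q^h)\le\Lambda\,\frac{\Gamma(4q^h)-\Gamma(q^h)}{\log4},\qquad h=0,\dots,J.\tag{10}$$

By convexity and the behaviour of $G$ at infinity, the difference quotient in (10) is at most 1. So $\Gamma(1)\le\Lambda$. For $h\ge1$ we have $4q^h\le q^{h-1}$, and convexity bounds the quotient by $\Gamma(q^{h-1})/\log(1/q)$. By induction,

$$G(0)\le\Gamma(q^J)\le\Lambda\bigl(\Lambda/\log(1/q)\bigr)^J=1/N.\qquad■$$

To approach $\kappa^2$ we use a nonquadratic norm. The classical choice is the maximum norm on about $\kappa^2$ coordinates, but it has too few symmetries for Lemma 7. We replace it by a norm that measures oscillation on each level of a $k$-ary tree.

**Lemma 9** *Let $k\ge2$ and $0<\eta\le1/4$. Take levels $h=1,\dots,J+1$ with $p_1=\dots=p_J=k-1$ and $p_{J+1}=1$. There is an invariant norm $f$ with*

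$$\tfrac12\eta^{J+1}k^{-J/2}\|\cdot\|\le f\le\|\cdot\|$$

*that has a $(\sqrt2+3\eta)$-chain with $d(0,Z_r)\ge\eta^{\lceil r/k^J\rceil}$.*

**Proof.** *The norm.* We work with square-summable sequences $\xi=(\xi_j)_{j\ge0}$. An *$h$-block* is a set $\{ik^h,\dots,(i+1)k^h-1\}$, where $i\ge0$ is an integer. For $h\ge1$, an $h$-block $I$ consists of $k$ consecutive $(h-1)$-blocks $I_1,\dots,I_k$. Write $\xi(I)$ for the mean of $\xi$ on $I$. Define

$$\omega_h(\xi)=\max_{1\le i,j\le k}\Bigl(\sum_{h\text{-blocks }I}\bigl(\xi(I_i)-\xi(I_j)\bigr)^2\Bigr)^{1/2},\qquad1\le h\le J,$$

$$\omega_{J+1}(\xi)=\Bigl(\sum_{J\text{-blocks }I}\xi(I)^2\Bigr)^{1/2},\qquad f(\xi)=\max_{1\le h\le J+1}\eta^h\omega_h(\xi).$$

We identify the sequence space with $\mathcal H$ by a Haar transform. Choose $v_1,\dots,v_k\in\mathbb R^{k-1}$ with $\|v_i\|^2=1-1/k$ and $v_i'v_j=-1/k$ for $i\ne j$. Then $\sum_iv_i=0$, and $\sum_iv_iv_i'$ is the identity. For $h\le J$, let $X_h$ have one row for each $h$-block $I$, equal to $k^{(h-1)/2}\sum_i\xi(I_i)v_i'$. Let $X_{J+1}$ have one entry $k^{J/2}\xi(I)$ for each $J$-block $I$.

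The row of an $h$-block $I$ has squared norm $k^{h-1}\sum_i\xi(I_i)^2-k^h\xi(I)^2$. These terms telescope, so $\xi\mapsto X$ is an isometry. It is onto, because each $J$-block has $k^J$ entries and produces $k^J$ coefficients. In these coordinates,

$$\omega_h=k^{-(h-1)/2}\max_{i,j}\|X_h(v_i-v_j)\|\quad(h\le J),\qquad\omega_{J+1}=k^{-J/2}\|X_{J+1}\|.$$

Thus $f$ is invariant, and $f\le\sqrt2\,\eta\|\cdot\|\le\|\cdot\|$. For $h\le J$ we have $\sum_{i,j}\|X_h(v_i-v_j)\|^2=2k\|X_h\|^2$. Hence $\|X_h\|^2\le k^J\omega_h^2$ at every level, and

$$\|\xi\|^2\le k^Jf(\xi)^2\sum_{h=1}^{J+1}\eta^{-2h}\le4k^J\eta^{-2J-2}f(\xi)^2.$$

*The chain.* Let $\xi^0$ be the positive unit vector with $\xi^0_j$ proportional to $\eta^{\lfloor j/k^J\rfloor}$. Put

$$Z_r=\{\xi:\ \xi_j=\xi_j^0\text{ for all }j\ge r\}.$$

The entries with $j\ge k^J\lceil r/k^J\rceil$ show that $d(0,Z_r)\ge\eta^{\lceil r/k^J\rceil}$. We claim that

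$$f(\xi)\le(\sqrt2+3\eta)f(\zeta)\qquad\text{if }\xi\in Z_r\text{ and }\zeta_j=\xi_j\text{ for all }j\le r.\tag{11}$$

Put $\beta=f(\zeta)$, $D_0=0$ and $D_h=\beta\sum_{i=1}^h\eta^{-i}\le\frac43\beta\eta^{-h}$. The mean over a block is the average of the means over its $k$ parts. So $|\zeta(I_i)-\zeta(I)|\le\omega_h(\zeta)\le\beta\eta^{-h}$ for every $h$-block $I$ with $1\le h\le J$. Summing along the blocks that contain $j$, we obtain

$$|\zeta_j-\zeta(I)|\le D_h\qquad\text{for every }h\text{-block }I\ni j,\quad0\le h\le J.\tag{12}$$

Observe also that $\xi_j=\zeta_{\min\{j,r\}}$ throughout the $J$-block containing $r$.

Let $1\le h\le J$, and let $I$ be the $h$-block containing $r$, say with $r\in I_b$. For $i<b$ we have $\xi(I_i)=\zeta(I_i)$. For $i\ge b$, every value of $\xi$ on $I_i$ is a value of $\zeta$ on $I_b$, so $|\xi(I_i)-\zeta(I_b)|\le D_{h-1}$ by (12). Consequently

$$|\xi(I_i)-\xi(I_j)|\le\omega_h(\zeta)+2D_{h-1}\qquad\text{for all }i,j.$$

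On the $h$-blocks before $I$ the two sequences agree, and on each $h$-block after $I$ the sequence $\xi$ is constant. Therefore

$$\omega_h(\xi)\le\Bigl(\omega_h(\zeta)^2+\bigl(\omega_h(\zeta)+2D_{h-1}\bigr)^2\Bigr)^{1/2}\le\sqrt2\,\omega_h(\zeta)+2D_{h-1}\le(\sqrt2+3\eta)\beta\eta^{-h}.$$

For the last level, let $I$ be the $J$-block containing $r$. The means of $\xi$ and $\zeta$ agree on the earlier $J$-blocks, and by (12) they differ by at most $D_J$ on $I$. The later means of $\xi$ are $\eta\xi_r,\eta^2\xi_r,\dots$, where $0<\xi_r=\zeta_r\le\omega_{J+1}(\zeta)+D_J\le D_{J+1}$. Hence

$$\omega_{J+1}(\xi)\le\omega_{J+1}(\zeta)+D_J+\frac{\eta D_{J+1}}{\sqrt{1-\eta^2}}\le(1+3\eta)\beta\eta^{-J-1}.$$

This proves (11).

By (11), the $f$-distance from $\xi\in Z_r$ to the subspace of sequences vanishing on $\{0,\dots,r\}$ is at least $f(\xi)/(\sqrt2+3\eta)$. The Hahn–Banach theorem gives a linear functional that is dominated by $f$, vanishes on this subspace, and takes at least this value at $\xi$. It is represented by a sequence $\hat g$ supported in $\{0,\dots,r\}$. Then $Z_r+\mathbb R\hat g\subset Z_{r+1}$, and (5) holds. ■

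**Proof of Theorem 5.** We impose finitely many upper bounds on $c$, each depending only on $M$.

(a) Put $\alpha=1/M$ and $A=\sqrt M<M$. Take $\tau$ from Lemma 7 and $\Lambda$ from Lemma 8, and set $q=(\tau\kappa)^{-2/J}$. For small $c$, the hypothesis $\log\kappa\ge J/c$ implies $\kappa\ge\tau^{-2}$. It follows that

$$\log(1/q)\ge\frac{\log\kappa}J\ge\frac1c,$$

and so $q<\min\{\alpha,1/4\}$ for small $c$. The norm of Lemma 8 then satisfies the hypotheses of Lemma 7 with $\theta=q^{J/2}=1/(\tau\kappa)$, $\gamma=1$ and $\sum_hp_h^2=J+1$. The assertion follows once $c\le\min\{1/\Lambda,\tau/M\}$.

(b) Choose $\eta\in(0,1/4]$ with $A=\sqrt2+3\eta<M$, and take the corresponding $\tau$. The norm of Lemma 9 satisfies the hypotheses of Lemma 7 with

$$\theta=\tfrac12\eta^{J+1}k^{-J/2},\qquad\gamma=\eta,\qquad N=\frac{k^J}{\log(1/\eta)},\qquad\sum_hp_h^2=J(k-1)^2+1.$$

If $c\le\tau\eta/2$, then $\kappa\ge k^{J/2}c^{-J-1}\ge1/(\tau\theta)$. The assertion follows once also $c\le\min\{\tau\eta/M,\,1/\log(1/\eta)\}$. ■

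## 4 Test problems

The first example writes out a small case of Theorem 5(a).

**Example 10** Let $m=1$ and $J=2$, so that we may take $n=10$. With $\tau$ as in the proof of part (a) and $q=1/(\tau\kappa)$, the index set consists of the unit vectors

$$t=(\tau u_0,\ \tau\sqrt q\,u_1,\ \tau q\,u_2,\ w),\qquad u_h\in\mathbb R^3,\quad\sum_{h=0}^2\|u_h\|^2\le1,\quad w\in\mathbb R.$$

Take $\delta=\kappa^{-2}$ with $\kappa$ large. From the starting point and against the solver of Lemma 7, every run with one stored vector needs $\Omega((\log\kappa)^3)$ iterations. This includes momentum with arbitrary coefficients. The ellipsoid method needs $O(\log\kappa)$ iterations.

The second example concerns methods that store normals *without aggregating them*. They keep sets $S_r\subset S_{r-1}\cup\{t_r\}$, with $S_{-1}=\emptyset$, and choose

$$x^{r+1}\in x^r+\operatorname{span}\{a_t:t\in S_r\}.\tag{13}$$

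For these methods a finite system in fixed dimension is already hard, with a solver that minimizes the slack $a_t'x^r-b_t$ exactly.

**Example 11** Let $n\ge2$, $\kappa>2n$ and $\rho=n/\kappa^2$. Let $a_1,\dots,a_n$ be a basis of $\mathbb R^n$ with Gram matrix $I_n-\frac{1-\rho}n\mathbf 1\mathbf 1'$. For $\delta\ge0$, consider

$$\sigma=\{-a_i'x\ge-\delta,\quad 2(n-1)\,a_i'x\ge-\delta,\quad i=1,\dots,n\}.$$

The Gram matrix has least eigenvalue $\rho$, and $\|a_i\|\le1$. Hence $\|x\|\le\kappa\max_i|a_i'x|$ for all $x$, and $F$ lies in the ball of radius $\kappa\delta$ about the origin. Moving each $a_i'x$ to the nearest point of its feasible interval shows that $\kappa(\sigma)\le\kappa$. An index of minimal slack satisfies (3) with $M=2(n-1)$, which is $M=2$ in the plane.

**Theorem 12** *In Example 11, let $x^0=\sum_ia_i$ and let each $t_r$ minimize the slack at $x^r$. Every sequence (13) with $|S_r|\le n-1$ for all $r$ satisfies*

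$$\|x^r\|\ge n^{-1/2}\,(1-3n^2/\kappa^2)^r\,\|x^0\|.$$

**Proof.** Write $x^r=\sum_iu_ia_i$, and let $\bar u$ be the mean of the $u_i$. Then $a_i'x^r=u_i-(1-\rho)\bar u$. Put $\ell_r=(1-3n\rho)^r$. We show by induction that there is an index $i$ such that $u_i\ge\ell_r$ and no normal indexed by $S_{r-1}$ is parallel to $a_i$. This is clear for $r=0$.

If the normal returned at $x^r$ is not parallel to $a_i$, the step leaves $u_i$ unchanged, and we keep the same $i$. Otherwise it suffices to prove that $u_{\min}\ge\ell_{r+1}$ at $x^r$. Indeed, $S_r$ misses one of the $n$ directions, and the step leaves that coordinate unchanged.

If the returned inequality is $2(n-1)a_i'x\ge-\delta$, minimality of its slack gives $u_{\min}=u_i\ge\ell_r$.

If it is $-a_i'x\ge-\delta$, minimality gives

$$u_i-(1-\rho)\bar u\ge2(n-1)\bigl((1-\rho)\bar u-u_{\min}\bigr).$$

Since $u_i-\bar u\le(n-1)(\bar u-u_{\min})$, we obtain $(n-1)(\bar u-u_{\min})\le(2n-1)\rho\bar u$. Thus $\bar u\ge0$ and $u_{\min}\ge(1-3\rho)\bar u$. Combining this with $n\bar u\ge(n-1)u_{\min}+\ell_r$ yields

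$$u_{\min}\ge\frac{1-3\rho}{1+3(n-1)\rho}\,\ell_r\ge\ell_{r+1}.$$

This completes the induction. Finally, $\|x^r\|^2\ge\rho\ell_r^2$ and $\|x^0\|^2=\rho n$. ■

The bound $n-1$ is exact, since with $n$ stored normals the argument of Remark 3(iii) finishes in at most $n$ steps.

## 5 Conclusions

The experiments in [7] show that varying the step can help on particular systems. In the worst case allowed by the tolerance (3), and for steps of the form in Algorithm 1, the gain is limited by the number of stored vectors. For every $M>1$, an iteration bound that is polynomial in the logarithms of the condition number and of the inverse inradius requires a fixed fraction of $n$ vectors. For $M>\sqrt2$, a range that includes all the tolerances of [7], no choice of step improves the exponent in Agmon's bound while $(m+1)\log\kappa=o(n)$.

Theorem 5 uses an inexact solver that sees the memory. We have not proved it for exact solvers, or for solvers whose answer depends on the current point alone. Theorem 12 treats such a solver only when normals are not aggregated. It also remains open whether the exponent 2 can be approached in logarithmic dimension for $1<M\le\sqrt2$.
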